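\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Coverage and Rates of Convergence\\ for Weighted KS Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main result of \citet{A11}: in conditional moment inequality models, confidence regions based on variance weighted Kolmogorov-Smirnov statistics cover the identified set and converge to it at an adaptive rate, uniformly over distributions. A single symmetrization shows that the sample criterion and its population version each bound the other, up to a factor of four and an error of order $\sqrt{(\log n)/n}$. One direction gives coverage, and the other gives consistency and the rate. The only probability inequalities used are those of Jensen and Markov. The proof has explicit constants and dispenses with one of the two original covering number conditions.
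\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main result of \citet{A11}, hereafter A11, on inference in conditional moment inequality models. The object of interest is the identified set
\begin{align*}
\Theta_0(P)=\{\theta\in\Theta : E_P(m(W_i,\theta)|X_i)\ge 0\text{ a.s.}\}.
\end{align*}
A11 forms a region $\mathcal{C}_n$ from a Kolmogorov-Smirnov (KS) statistic in which each moment is divided by its sample standard deviation, truncated at a level that shrinks with $n$. The result is that, with probability tending to one uniformly over a class $\mathcal{P}$ of distributions,
\begin{align}\label{main_eq}
\Theta_0(P)\subseteq\mathcal{C}_n
\qquad\text{and}\qquad
d_H(\mathcal{C}_n,\Theta_0(P))\le B\left(\frac{\hat c_n^2\log n}{n}\right)^{\gamma/2}.
\end{align}
Here $\hat c_n$ is the critical value, $d_H$ is Hausdorff distance, and $\gamma$ measures how quickly the inequalities are violated outside $\Theta_0(P)$. The two parts of (\ref{main_eq}) are Theorems 3.1 and 4.2 of A11. I prove them, and the intermediate consistency theorem, under a subset of the original assumptions.

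The difficulty is that the weights are random and unbounded in $n$, so means and variances must both be controlled at every scale. A11 does this in four stages. Its Theorem A.1 reworks Theorem 37 in Chapter II of \citet{pollard}, relying on Pollard's symmetrization inequality and his Lemma 33 on empirical second moments. Its Lemma A.1 applies this to rescaled classes. Its Lemma A.2 applies it again, to classes of squares, to obtain ratio consistency of the sample variances. Its Lemma A.3 combines the two.

Here these stages are replaced by one inequality. With high probability, for all $h$ in a suitable class of small functions,
\begin{align}\label{key_intro}
Q(h+h^2)\le R(h+9h^2)+O\left(\frac{\log n}{n}\right),
\end{align}
where $Q$ and $R$ are the empirical and the true distribution, \emph{in either order}. It follows from $\cosh w\le e^{w^2/2}$ and a single finite cover. One substitution in (\ref{key_intro}) bounds the mean and the variance together, and everything after that is deterministic. There is no separate variance estimation step, and no chaining, peeling, contraction or concentration theorem.

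This paper relates to two literatures. In econometrics, coverage of the whole identified set and rates under polynomial minorant conditions go back to \citet{cht}, and \citet{as} study KS statistics with bounded weights. \citet{ac} and \citet{chet} obtain much less conservative critical values for variance weighted tests of a given $\theta$. They use further conditions and finer approximations, and do not aim at (\ref{main_eq}).

In empirical process theory, several results could replace parts of the argument in A11. The uniform empirical Bernstein bound of \citet[Theorem 6]{mp} would give coverage. Its proof combines Bennett's inequality, concentration for self-bounding functions and a double sample, and the rate would need a uniform upper bound on the sample variances in addition. \citet{gk} treat ratio type processes by peeling and Talagrand's inequality. \citet{panchenko} normalizes by the sum of the sample and population variances, which leaves the two to be compared. Closest in method is \citet{portier}, who proves relative deviation bounds by applying Jensen's inequality to an exponential and exchanging observations between two samples. Those bounds concern nonnegative functions and normalize by the square root of the mean, whereas (\ref{main_eq}) needs signed functions and standard deviations.

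The individual devices below are known. The double sample is due to \citet{vc}. Integrating out the second sample appears in \citet{panchenko} and \citet{catoni} as well as \citet{portier}. Quadratic offsets and unequal coefficients on the two samples are used by \citet{lrs} and \citet{zh}, and rescaling within a star-shaped class by \citet{bbm}. What I add is the particular form (\ref{key_intro}), which handles means and variances in both directions at once, and the resulting reduction of (\ref{main_eq}) to a symmetric comparison of two criterion functions.

Section \ref{setup_sec} defines the region and explains the idea. Sections \ref{cov_sec} and \ref{rate_sec} state the results on coverage and rates, with the same numbering as in A11. Section \ref{other_sec} shows that the same inequality gives the slower rate for bounded weights. Section \ref{conc_sec} concludes. All proofs are in the appendix.

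The notation is as follows. I write $Z_i=(X_i,W_i)$, and $P_n$ for the empirical distribution of $Z_1,\ldots,Z_n$, with $n\ge 2$. For a probability measure $Q$, $Qf=\int f\,dQ$ and $\sigma_Q(f)^2=Q(f-Qf)^2$. Maximum and minimum are $\vee$ and $\wedge$, $a_-=(-a)\vee 0$, and $\rho_n=\sqrt{(\log n)/n}$. The Euclidean distance from $\theta$ to $\Theta_0(P)$ is $d_P(\theta)$. The covering number $N(\varepsilon,\mathcal{H},L_1(Q))$ is the least number of $L_1(Q)$ balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal{H}$. Suprema are taken to be measurable, as they implicitly are in A11.

\section{Setup and Informal Description of the Proof}\label{setup_sec}

The data $Z_1,\ldots,Z_n$ are iid from some $P\in\mathcal{P}$, with $X_i\in\mathbb{R}^{d_X}$. The moment function $m$ has $d_Y$ components, and $\mathcal{G}$ is a class of instruments $g=(g_1,\ldots,g_{d_Y})$. Put
\begin{align*}
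f_{\theta,g,j}(x,w)=m_j(w,\theta)g_j(x),\qquad
\mathcal{F}_\theta=\{f_{\theta,g,j}: g\in\mathcal{G},\ j\le d_Y\},\qquad
\mathcal{F}=\bigcup_{\theta\in\Theta}\mathcal{F}_\theta .
\end{align*}
Given a function $S:\mathbb{R}^{d_Y}\to\mathbb{R}_+$, a truncation point $\sigma_n$ and a critical value $\hat c_n$, the statistic and region of A11 are
\begin{align*}
T_n(\theta)=\sup_{g\in\mathcal{G}}
S\left(\left(\frac{P_nf_{\theta,g,j}}{\sigma_{P_n}(f_{\theta,g,j})\vee\sigma_n}\right)_{j\le d_Y}\right),
\qquad
\mathcal{C}_n=\{\theta\in\Theta: T_n(\theta)\le\hat c_n\rho_n\}.
\end{align*}
Both $\sigma_n$ and $\hat c_n$ may depend on the data.

\subsection{Intuition for the Proof}

Measure the violation of the inequalities under a distribution $Q$ by
\begin{align*}
D_Q(\theta)=\sup_{f\in\mathcal{F}_\theta}\frac{(Qf)_-}{\sigma_Q(f)\vee\sigma_n}.
\end{align*}
Up to constants, $D_{P_n}$ is the statistic $T_n$. The population version $D_P$ vanishes on the identified set, and the conditions for rates say that it grows away from that set. It is therefore enough to show that
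\begin{align*}
D_{P_n}\le 4D_P+O(\rho_n)\qquad\text{and}\qquad D_P\le 4D_{P_n}+O(\rho_n).
\end{align*}
The factor four is harmless. For coverage it multiplies zero, and for the rate it only affects $B$. In particular, the sample variances need not be shown to be consistent.

To get these bounds from (\ref{key_intro}), let $h$ be a moment function $f$, centered and rescaled under $R$. The right side of (\ref{key_intro}) is then of order $\rho_n^2$. On the left side, $Qh$ measures the difference between the two means and $Qh^2$ bounds the variance under $Q$. With the right choice of sign both terms are nonnegative, so both are small.

\section{Coverage of the Identified Set}\label{cov_sec}

The constants in the following assumptions do not depend on $P\in\mathcal{P}$. Let $M=\overline Y\vee 1$, with $\overline Y$ as in Assumption \ref{bdd_assump}.

\begin{assumption}\label{pos_assump}
Every component of every $g\in\mathcal{G}$ is nonnegative $P$-a.s.
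\end{assumption}

\begin{assumption}\label{cover_assump}
There are $A,V>0$ such that each of the classes
\begin{align*}
\mathcal{F}_{j,1}=\{sf_{\theta,g,j}+t:\theta\in\Theta,\ g\in\mathcal{G},\ s,t\in[-M,M]\},\qquad j\le d_Y,
\end{align*}
has $N(\varepsilon,\mathcal{F}_{j,1},L_1(Q))\le A\varepsilon^{-V}$ for all $0<\varepsilon<1$ and all probability measures $Q$.
\end{assumption}

A11 also requires this bound for the squares of these functions. That condition is not used here.

\begin{assumption}\label{bdd_assump}
With $P$-probability one, $|f(Z_i)|\le\overline Y$ for all $f\in\mathcal{F}$.
\end{assumption}

\begin{assumption}\label{S_assump}
There are $K_{S,1},K_{S,2}>0$ such that, for all $c>0$, $S(u)\ge c$ implies $\min_ju_j\le -cK_{S,1}$, and $S(u)\le c$ implies $\min_ju_j\ge -cK_{S,2}$.
\end{assumption}

\begin{assumption}\label{cutoff_assump}
$\hat a_n\rho_n\le\sigma_n\le\overline\sigma$, where $\overline\sigma$ is a constant and $\hat a_n$ may depend on the data.
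\end{assumption}

\begin{theorem}\label{coverage_thm}
Let Assumptions \ref{pos_assump}--\ref{cutoff_assump} hold, and set $K=\sqrt{V+1}\,\max\{20M,\,10/K_{S,1}\}$. For all $n\ge2$ and $P\in\mathcal{P}$,
\begin{align*}
P(\Theta_0(P)\not\subseteq\mathcal{C}_n)\le\frac{2e^6d_YA}{n}+P(\hat a_n\wedge\hat c_n<K).
\end{align*}
In particular, $\inf_{P\in\mathcal{P}}P(\Theta_0(P)\subseteq\mathcal{C}_n)\to1$ whenever
\begin{align}\label{tuning_eq}
\inf_{P\in\mathcal{P}}P(\hat a_n\wedge\hat c_n\ge K)\to1.
\end{align}
\end{theorem}

For a given $S$, the threshold $K$ depends only on $V$ and $\overline Y$, as in A11. It is explicit, but it remains conservative.

\section{Consistency and Rates of Convergence}\label{rate_sec}

When $\mathcal{C}_n$ contains $\Theta_0(P)$, the Hausdorff distance between them is $\sup_{\theta\in\mathcal{C}_n}d_P(\theta)$. The assumptions of this section turn a bound on $D_P(\theta)$ into a bound on $d_P(\theta)$.

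\subsection{Consistency}

\begin{assumption}\label{cons_assump}
To each $\varepsilon>0$ corresponds a $\delta_\varepsilon>0$ such that, whenever $P\in\mathcal{P}$ and $d_P(\theta)>\varepsilon$, some $f\in\mathcal{F}_\theta$ has $Pf<-\delta_\varepsilon$.
\end{assumption}

\begin{theorem}\label{cons_thm}
Let Assumptions \ref{pos_assump}--\ref{cutoff_assump} and \ref{cons_assump} and condition (\ref{tuning_eq}) hold, and let $\hat c_n\rho_n\to0$ in probability uniformly over $\mathcal{P}$. Then $\sup_{P\in\mathcal{P}}P(d_H(\mathcal{C}_n,\Theta_0(P))>\varepsilon)\to0$ for each $\varepsilon>0$.
\end{theorem}

\subsection{Rates under High Level Conditions}

\begin{assumption}\label{rate_assump}
There are positive constants $C,\gamma,\delta,L$ and $\psi\le1$ such that (i) whenever $P\in\mathcal{P}$ and $0<d_P(\theta)\le\delta$,
\begin{align*}
\inf_{f\in\mathcal{F}_\theta}\frac{Pf}{\sigma_P(f)\vee d_P(\theta)^{\psi/\gamma}}\le -Cd_P(\theta)^{1/\gamma},
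\end{align*}
and (ii) $\sigma_n\le L\rho_n^{\psi}$.
\end{assumption}

\begin{theorem}\label{rate_thm}
Under Assumption \ref{rate_assump} and the conditions of Theorem \ref{cons_thm},
\begin{align*}
\sup_{P\in\mathcal{P}}P\left(\left(\frac{n}{\hat c_n^2\log n}\right)^{\gamma/2}d_H(\mathcal{C}_n,\Theta_0(P))>B\right)\to0,
\end{align*}
where $B=\max\{L^{1/\psi}/K,\ (K_{S,1}+4K_{S,2})/C\}^{\gamma}$.
\end{theorem}

\subsection{Rates under Conditions on the Conditional Mean}

Theorems \ref{coverage_thm} and \ref{rate_thm} establish (\ref{main_eq}). For completeness I include the calculation of $\gamma$ from smoothness conditions. It involves no sampling error and follows A11. Let $\bar m(\theta,x,P)$ be a version of $E_P(m(W_i,\theta)|X_i=x)$.

\begin{assumption}\label{diff_assump}
On a convex set containing $\Theta$, $\bar m$ has a derivative $\bar m_\theta$ in $\theta$ that is continuous in $(\theta,x)$, uniformly in $(\theta,x,P)$.
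\end{assumption}

\begin{assumption}\label{x0_assump}
There are $\alpha,\eta,C>0$ with the following property. For each $P\in\mathcal{P}$ and $\theta\notin\Theta_0(P)$ one can choose an index $j$, a point $x_0$ in the support of $X_i$ and a $\theta_0\in\Theta_0(P)$ so that
\begin{align*}
\bar m_{\theta,j}(\theta_0,x_0,P)(\theta-\theta_0)&\le-\eta\|\theta-\theta_0\|,\\
|\bar m_j(\theta_0,x,P)|&\le C\|x-x_0\|^\alpha\quad\text{for }\|x-x_0\|<\eta,
\end{align*}
and $\|\theta-\theta_0\|\to0$ uniformly as $d_P(\theta)\to0$.
\end{assumption}

\begin{assumption}\label{supp_assump}
For some $\eta>0$, $P(\|X_i-x\|\le\varepsilon)\ge\eta\varepsilon^{d_X}$ for all $P\in\mathcal{P}$, all $x$ in the support of $X_i$ and all $0<\varepsilon\le\eta$.
\end{assumption}

\begin{assumption}\label{g_assump}
There are $c_1,c_2\in(0,1)$ such that, for every $j$, $x_0$ and $t>0$, some $g\in\mathcal{G}$ satisfies $c_1I(\|x-x_0\|<c_2t)\le g_j(x)\le I(\|x-x_0\|<t)$.
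\end{assumption}

These statements spell out some conditions that the proof in A11 uses without listing them: continuity of $\bar m_\theta$ in $x$, differentiability along segments, and the locations of $x_0$ and $\theta_0$.\footnote{Some continuity in $x$ is necessary, as a variant of the example in Section A.3 of A11 shows. Let $X_i$ be uniform on $[-1,1]$, let $\Theta=[0,1]$, and let $\mathcal{G}$ consist of indicators of intervals. Let $m$ be $X_i^2-\theta k(X_i)$ plus an independent random sign, where $k(0)=1$ and $k(x)=|x|$ otherwise. The remaining conditions hold with $\alpha=2$ and $x_0=\theta_0=0$. But $Pf\ge-\theta^{5/2}\sigma_P(f)/4$ on $\mathcal{F}_\theta$, so Assumption \ref{rate_assump}(i) fails for $\gamma=4/5$.} They play no role in the three theorems above.

\begin{theorem}\label{alpha_thm}
Assumptions \ref{bdd_assump} and \ref{diff_assump}--\ref{g_assump} imply Assumption \ref{rate_assump}(i) with $\gamma=2\alpha/(d_X+2\alpha)$ and $\psi=d_X/(d_X+2\alpha)$.
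\end{theorem}

With $\hat c_n=K$ and $\sigma_n=K\rho_n$, Theorem \ref{rate_thm} then gives the rate $((\log n)/n)^{\alpha/(d_X+2\alpha)}$. Neither choice requires knowledge of $\alpha$.

\section{Rates of Convergence with Bounded Weights}\label{other_sec}

A11 compares this rate with that of the region
\begin{align*}
\mathcal{C}_{n,\omega}=\Big\{\theta\in\Theta:\sqrt n\,\sup_{g\in\mathcal{G}}S\big((\omega_{n,j}(\theta,g)P_nf_{\theta,g,j})_{j\le d_Y}\big)\le\hat c_n\Big\},
\end{align*}
where $0\le\omega_{n,j}\le\overline\omega$. The proof of its Theorem 6.1 uses a Donsker theorem and stochastic equicontinuity. Inequality (\ref{key_intro}) replaces these as well. Fix $P$. I state the smoothness condition in the form in which that proof uses it.

\begin{assumption}\label{upper_assump}
The functions $m$ and $g\in\mathcal{G}$ are uniformly bounded, and $X_i$ has a bounded density. There are $\alpha,\eta,C>0$ such that, for every small $b>0$, there are a $\theta_b\in\Theta$ with $d_P(\theta_b)=b$ and a nonempty set $\mathcal{X}_b$ of at most $C$ points with
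\begin{align*}
\bar m_j(\theta_b,X_i,P)\ge-Cb+\eta\min_{x_0\in\mathcal{X}_b}(\|X_i-x_0\|^\alpha\wedge\eta)\quad\text{a.s., for all }j.
\end{align*}
\end{assumption}

\begin{theorem}\label{bdd_thm}
Let Assumptions \ref{pos_assump}--\ref{S_assump} and \ref{upper_assump} hold, and let $\hat c_n\ge\underline c>0$. Then, for some $\varepsilon>0$,
\begin{align*}
P\left(d_H(\mathcal{C}_{n,\omega},\Theta_0(P))\ge\varepsilon n^{-\alpha/(2d_X+2\alpha)}\right)\to1.
\end{align*}
\end{theorem}

\section{Conclusion}\label{conc_sec}

Coverage and the rate of convergence of variance weighted KS regions are the two directions of one comparison between the sample and the population. The comparison is needed only up to a constant factor, and at that precision one exponential bound controls means and variances together. Sharp critical values are beyond this argument.

\appendix
\section{Appendix}

Section \ref{lemma_sec} proves inequality (\ref{key_intro}) and the comparison of $D_{P_n}$ with $D_P$. Section \ref{proofs_sec} deduces the theorems.

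\subsection{Uniform Comparison Lemma}\label{lemma_sec}

Below, ``both orders'' means $(Q,R)=(P_n,P)$ and $(Q,R)=(P,P_n)$.

\begin{lemma}\label{key_lemma}
Let $\mathcal{H}$ be a class of functions with values in $J=[-\frac1{10},\frac1{10}]$ such that $\sup_QN(1/n,\mathcal{H},L_1(Q))\le N$, and let $r>0$. With probability at least $1-2e^6Ne^{-nr^2}$,
\begin{align}\label{key_eq}
Q(h+h^2)\le R(h+9h^2)+r^2\qquad\text{for all $h\in\mathcal{H}$ and both orders.}
\end{align}
\end{lemma}

\begin{proof}
For $a,b\in J$ let $\phi(a,b)=a+a^2-b-9b^2$. Then $\phi(a,b)=w-q$ and $\phi(b,a)=-w-q$, where $w=(a-b)(1+5a+5b)$ and $q=4(a^2+b^2)$. Since $w^2\le4(a-b)^2\le2q$,
\begin{align}\label{pair_eq}
\tfrac12\left(e^{\phi(a,b)}+e^{\phi(b,a)}\right)=e^{-q}\cosh w\le e^{-q+w^2/2}\le1.
\end{align}

Let $Z'=(Z_1',\ldots,Z_n')$ be an independent copy of the sample $Z$, and define
\begin{align*}
U=\sup_{h\in\mathcal{H}}\prod_{i=1}^ne^{\phi(h(Z_i),h(Z_i'))}.
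\end{align*}
Fix the $2n$ points, and cover $\mathcal{H}$ at radius $1/n$ in $L_1$ of their empirical distribution, using at most $N$ centers $h_k$. Truncating the centers to $J$ only improves the cover. For each $h\in\mathcal{H}$ there is a $k$ such that $|h-h_k|$ sums to at most $2$ over the $2n$ points. Both partial derivatives of $\phi$ are at most $3$ in absolute value on $J^2$, so
\begin{align*}
U\le e^6\sum_k\prod_{i=1}^ne^{\phi(h_k(Z_i),h_k(Z_i'))}.
\end{align*}
The same centers work after $Z_i$ and $Z_i'$ are exchanged for any set of indices $i$. Averaged over these $2^n$ exchanges, each product becomes a product of $n$ terms of the form (\ref{pair_eq}), so the average of $U$ is at most $e^6N$. Exchanges preserve the law of $(Z,Z')$. Hence $EU\le e^6N$.

Now integrate out either sample. With $P_n'$ the empirical distribution of $Z'$, Jensen's inequality gives, for every $h\in\mathcal{H}$,
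\begin{align*}
e^{n[P_n(h+h^2)-P(h+9h^2)]}\le E_{Z'}U,\qquad
e^{n[P(h+h^2)-P_n'(h+9h^2)]}\le E_ZU.
\end{align*}
The right sides do not depend on $h$. By Markov's inequality, each exceeds $e^{nr^2}$ with probability at most $e^6Ne^{-nr^2}$. Since $Z'$ has the same law as $Z$, the lemma follows.
\end{proof}

From here on, $r_n=\sqrt{V+1}\,\rho_n$.

\begin{lemma}\label{comp_lemma}
Under Assumptions \ref{cover_assump} and \ref{bdd_assump}, there is an event $\mathcal{E}_n$ of probability at least $1-2e^6d_YA/n$ on which the following hold in both orders. For all $f\in\mathcal{F}$ and all $v\ge\sigma_R(f)\vee20Mr_n$,
\begin{align}\label{mv_eq}
\frac{|Qf-Rf|}{r_nv}+\frac{\sigma_Q(f)^2}{v^2}\le10.
\end{align}
If $\sigma_n\ge20Mr_n$, then for all $\theta\in\Theta$,
\begin{align}\label{comp_eq}
D_R(\theta)\le4D_Q(\theta)+10r_n.
\end{align}
\end{lemma}

\begin{proof}
Delete the null set in Assumption \ref{bdd_assump} from the sample space. Let $\mathcal{H}$ consist of the members of $\bigcup_j\mathcal{F}_{j,1}$ with values in $J$. Let $\mathcal{E}_n$ be the event of Lemma \ref{key_lemma} with $N=d_YAn^V$ and $r=r_n$, so that $Ne^{-nr^2}=d_YA/n$.

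Given $f$ and $v$, put $h=\pm r_n(f-Rf)/v$, with the sign that makes $Qh\ge0$. This is $sf+t$ with $|s|\le1/(20M)$ and $|t|\le1/20$, so $h\in\mathcal{H}$. It may depend on the data, because (\ref{key_eq}) holds for all of $\mathcal{H}$ at once. We have
\begin{align*}
Rh=0,\qquad Rh^2\le r_n^2,\qquad Qh=\frac{r_n|Qf-Rf|}{v},\qquad Qh^2\ge\frac{r_n^2\sigma_Q(f)^2}{v^2}.
\end{align*}
Dividing (\ref{key_eq}) by $r_n^2$ gives (\ref{mv_eq}).

For (\ref{comp_eq}), take $f\in\mathcal{F}_\theta$ and $v=\sigma_R(f)\vee\sigma_n$. By (\ref{mv_eq}), $\sigma_Q(f)\vee\sigma_n\le4v$ and $|Qf-Rf|\le10r_nv$. Therefore $(Rf)_-\le(Qf)_-+10r_nv\le(4D_Q(\theta)+10r_n)v$.
\end{proof}

\subsection{Proofs}\label{proofs_sec}

Assumption \ref{S_assump} gives $K_{S,1}S(u)\le\max_j(u_j)_-\le K_{S,2}S(u)$: take $c=S(u)$, or let $c\downarrow0$ if $S(u)=0$. Hence
\begin{align*}
K_{S,1}T_n(\theta)\le D_{P_n}(\theta)\le K_{S,2}T_n(\theta).
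\end{align*}
The first three proofs take place on the event $\mathcal{E}_n\cap\{\hat a_n\wedge\hat c_n\ge K\}$, whose complement has probability at most the bound in Theorem \ref{coverage_thm}. On this event, the choice of $K$ ensures that (\ref{comp_eq}) holds and that $10r_n\le K_{S,1}\hat c_n\rho_n$.

\begin{proof}[Proof of Theorem \ref{coverage_thm}]
If $\theta\in\Theta_0(P)$, then $D_P(\theta)=0$ by Assumption \ref{pos_assump}. By (\ref{comp_eq}) with $R=P_n$,
\begin{align*}
K_{S,1}T_n(\theta)\le D_{P_n}(\theta)\le10r_n\le K_{S,1}\hat c_n\rho_n,
\end{align*}
so $\theta\in\mathcal{C}_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons_thm}]
By (\ref{comp_eq}) with $R=P$,
\begin{align}\label{outer_eq}
D_P(\theta)\le(K_{S,1}+4K_{S,2})\hat c_n\rho_n\qquad\text{for all }\theta\in\mathcal{C}_n.
\end{align}
If $d_P(\theta)>\varepsilon$, then $D_P(\theta)\ge\delta_\varepsilon/(M\vee\overline\sigma)$. This exceeds the right side of (\ref{outer_eq}) with probability tending to one uniformly over $\mathcal{P}$, and then $\mathcal{C}_n$ contains no such $\theta$. Together with coverage, this gives $d_H(\mathcal{C}_n,\Theta_0(P))\le\varepsilon$.
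\end{proof}

\begin{proof}[Proof of Theorem \ref{rate_thm}]
By Theorem \ref{cons_thm}, we may assume that $d_P\le\delta$ on $\mathcal{C}_n$. Let $\theta\in\mathcal{C}_n$ and $d=d_P(\theta)$. If $d^{\psi/\gamma}\le\sigma_n$, Assumption \ref{rate_assump}(ii) gives
\begin{align*}
d^{1/\gamma}\le L^{1/\psi}\rho_n\le(L^{1/\psi}/K)\hat c_n\rho_n.
\end{align*}
If $d^{\psi/\gamma}>\sigma_n$, Assumption \ref{rate_assump}(i) and (\ref{outer_eq}) give
\begin{align*}
Cd^{1/\gamma}\le D_P(\theta)\le(K_{S,1}+4K_{S,2})\hat c_n\rho_n.
\end{align*}
In both cases $d\le B(\hat c_n\rho_n)^\gamma$. Together with coverage, this is the claim.
\end{proof}

This completes the proof of (\ref{main_eq}). The two supplementary results follow.

\begin{proof}[Proof of Theorem \ref{alpha_thm}]
Let $d=d_P(\theta)>0$, and take $j,x_0,\theta_0$ from Assumption \ref{x0_assump}. When $d$ and $\|x-x_0\|$ are below a threshold that does not depend on $(\theta,P)$, the mean value theorem and Assumption \ref{diff_assump} give
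\begin{align*}
\bar m_j(\theta,x,P)\le\bar m_j(\theta_0,x,P)-\tfrac\eta2\|\theta-\theta_0\|\le C\|x-x_0\|^\alpha-\tfrac\eta2d.
\end{align*}
Take $g$ from Assumption \ref{g_assump} with $t=(\eta d/(4C))^{1/\alpha}$, and put $f=f_{\theta,g,j}$ and $p=Pg_j$. For small $d$, the display gives $Pf\le-\eta dp/4$, and Assumption \ref{supp_assump} gives $p\ge c\,d^{d_X/\alpha}$ for a constant $c>0$.

At every $x$ some instrument has $j$th component at least $c_1$, so $|m_j|\le M/c_1$ a.s. by Assumption \ref{bdd_assump}. Thus $\sigma_P(f)\le(M/c_1)\sqrt p$, and $\sigma_P(f)\vee d^{d_X/(2\alpha)}\le C'\sqrt p$ for a constant $C'$. It follows that
\begin{align*}
\frac{Pf}{\sigma_P(f)\vee d^{d_X/(2\alpha)}}\le-\frac{\eta d\sqrt p}{4C'}\le-\frac{\eta\sqrt c}{4C'}\,d^{1+d_X/(2\alpha)}.
\end{align*}
This is the claim, since $\psi/\gamma=d_X/(2\alpha)$ and $1/\gamma=1+d_X/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bdd_thm}]
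For small $b$, Assumption \ref{upper_assump} gives $\bar m_j(\theta_b,X_i,P)\ge b$ unless $X_i$ is within $((C+1)b/\eta)^{1/\alpha}$ of $\mathcal{X}_b$. That event has probability $O(b^{d_X/\alpha})$, and on it $\bar m_j(\theta_b,X_i,P)\ge-Cb$. So there is a constant $C'$ such that every $f=f_{\theta_b,g,j}$ satisfies, with $p=Pg_j$,
\begin{align*}
Pf\ge bp-C'b^{1+d_X/\alpha},\qquad\sigma_P(f)\le C'\sqrt p.
\end{align*}
On $\mathcal{E}_n$, apply (\ref{mv_eq}) with $R=P$ and $v=C'\sqrt p+20Mr_n$, and minimize over $p$:
\begin{align*}
P_nf&\ge bp-10C'r_n\sqrt p-200Mr_n^2-C'b^{1+d_X/\alpha}\\
&\ge-(5C'r_n)^2/b-200Mr_n^2-C'b^{1+d_X/\alpha}.
\end{align*}
Take $b=\varepsilon n^{-\alpha/(2d_X+2\alpha)}$. The first two terms in the last line are $o(n^{-1/2})$, so $\sqrt n(P_nf)_-\le C'\varepsilon^{1+d_X/\alpha}+o(1)$ uniformly over $f\in\mathcal{F}_{\theta_b}$. Choose $\varepsilon$ so that $\overline\omega C'\varepsilon^{1+d_X/\alpha}<K_{S,1}\underline c$. Then $\theta_b\in\mathcal{C}_{n,\omega}$ on $\mathcal{E}_n$ for all large $n$, and hence $d_H(\mathcal{C}_{n,\omega},\Theta_0(P))\ge b$.
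\end{proof}

\end{document}
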